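# The Price of Depth in Multi-Area Feedback-Based Power Tracking on Lossless Distribution Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Farhat et al. coordinate distributed energy resources (DERs) through a tree of control areas, and prove stability when the dual regularization is large. Regularization causes tracking error, and we determine what it costs to reduce it. We consider lossless radial feeders with instantaneous DERs and no voltage or current constraints. For interval capacity limits, a parent–child tuning rule makes their algorithm a contraction at every positive regularization. With $D$ layers and relative error $\varepsilon$ per area, its time constant is at most $(1+2/\varepsilon)^D$ samples. Under their cost aggregation rule, this order is optimal for worst-case time-varying loads: no choice of gains, and no linear compensation of the area controllers with the same accuracy, improves on $\varepsilon^{-D}$. For constant loads and worst-case strongly convex costs, the lower bound has order $\varepsilon^{-D/2}$. With an apparent-power limit, a chain of three areas with $\varepsilon<1/7$ has, for some loads, multiple equilibria for all gains.

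**Index Terms**—Multi-area control, DER coordination, feedback-based optimization, contraction, fundamental limitations

## I. Introduction

Distribution feeders are expected to answer transmission-level power requests within seconds, using resources that belong to many parties. Farhat et al. [1] address this need by dividing the feeder into a tree of control areas. Each area runs a regularized dual algorithm to track a power set-point at its interface, and dispatches each child area as a *virtual DER* (VDER).

Theorem IV.1 of [1] gives global exponential stability for all loads, all convex capacity limits, and all costs with given strong convexity moduli. It requires the regularization to outweigh the coupling between areas. A parent measures all the power that its children produce, so this coupling is not weak. The simulations in [1] use very small regularization and up to 13 layers, and suggest that depth costs little speed. We ask whether the guarantee extends to small regularization, and how fast a hierarchy with that guarantee can be.

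*Literature Review:* The area controller of [1] builds on the centralized scheme of [2]. A related cascade of feedback optimizers appears in [3]. Its tuning is studied by simulation, for two and three layers, in [4]. Time-scale separation gives sufficient conditions for the stability of nested systems [5], [6]. We know of no published matching upper and lower bounds in the depth for the architecture of [1].

Our constant-load lower bound applies Tannenbaum's gain-margin argument [7], whose link to optimization rates was developed in [8], [9]. The closest antecedent of our varying-load bound is the result of Lessard and Seiler [10] that rates certified from a sector condition cannot beat gradient descent. Our bound concerns actual trajectories, and comes from applying the gain-margin argument to each periodic sampling of a loop. The norm in our upper bound is a tree analogue of the span seminorm used for Markov chains.

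*Statement of Contributions:* All results concern interface power tracking on the lossless model of Section II.

1. For interval limits, we remove the regularization hypothesis of [1] on every tree. One inequality per area gives global contraction (Theorem III.1).
2. We prove worst-case speed limits for every tuning and every linear compensator (Theorem IV.1). Under the VDER cost rule of [1], the varying-load limit matches the order of Theorem III.1. On a chain with one DER the two differ by a factor that tends to four as $\varepsilon\to0$ (Corollary IV.2).
3. For apparent-power limits, we show that large regularization can be necessary from three layers onward (Theorem IV.3).

The model is a special case of that in [1], so the negative results constrain any extension of its stability theorem.

*Paper Organization:* Section II sets up the model. Section III gives the tuning rule, and Section IV the lower bounds. Section V evaluates the bounds, and Section VI concludes. All proofs are in the Appendix.

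## II. Overview of the Hierarchical Control Structure

### A. Feeder Model and Local Controllers

The areas form a rooted tree with head $1$, and $\mathsf C(i)$ is the set of children of area $i$. The *depth* $D$ is the largest number of areas on a path from the head to a leaf. Each area has at most one (possibly aggregated) DER, and one VDER per child. Every leaf has a DER.

A resource with continuously differentiable cost $f$ and nonempty closed capacity interval $\mathcal X$ responds to a price $z$ with
$$\arg\min_{x\in\mathcal X}\{f(x)-zx\}.$$
Any primal regularization is included in $f$. If $f$ is $(1/a)$-strongly convex, the response is nondecreasing and $a$-Lipschitz in $z$. We write $\phi_i$ and $a_i$ for the response and this constant for the DER of area $i$, with $\phi_i=0$ and $a_i=0$ if there is none. We write $\psi_j$ and $b_j>0$ for those of the VDER representing area $j$.

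Area $i$ has price $z_i$, DER output $u_i$, load $w_i$, interface export $y_i$ and set-point $s_i$. The request $s_1$ is external. The feeder is described by
$$u_i=\phi_i(z_i),\qquad s_j=\psi_j(z_i)\ \ (j\in\mathsf C(i)),\qquad y_i=u_i-w_i+\sum_{j\in\mathsf C(i)}y_j. \tag{1}$$
When no voltages or currents are monitored, Algorithm 1 of [1], with the synchronous timing analyzed there, is
$$\begin{aligned}\mu_i^+&=[\mu_i+\alpha_i(s_i-y_i-E_i-\rho_i\mu_i)]_+,\\ \lambda_i^+&=[\lambda_i+\alpha_i(y_i-s_i-E_i-\rho_i\lambda_i)]_+,\qquad z_i=\mu_i-\lambda_i.\end{aligned}\tag{2}$$
Here $[x]_+=\max\{x,0\}$, $E_i\ge0$ is a tolerance, $\alpha_i>0$ is the gain and $\rho_i>0$ is the regularization. We assume throughout that $\alpha_i\rho_i<1$. With box limits and separable costs, reactive power obeys an independent copy of (1)–(2).

### B. Accuracy and Convergence Time

Define
$$S_i=a_i+\sum_{j\in\mathsf C(i)}b_j,\qquad \varepsilon_i=\rho_i/S_i .$$
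At equilibrium, the tracking error of area $i$ in excess of its tolerance is $\rho_i|z_i|$. With costs $x^2/(2a_i)$ and $x^2/(2b_j)$ and no binding limit, the area dispatches $S_iz_i$. Thus $\varepsilon_i$ is its *relative error*.

For these costs, the *VDER cost rule* of [1] is $b_j=S_j$. Under that rule, $S_i$ is the sum of the constants $a_k$ over the subtree of $i$. A *chain* is a path of areas that follows this rule and has a single DER, in its last area.

The *operating data* are the loads, the request, the intervals, and the costs, subject to the stated moduli. As in [1, Theorem IV.1], one tuning must serve all operating data. Let $d$ be the controller state. We use two worst-case time constants, measured in samples.

- $T_{\rm c}$ is the infimum of $1/(1-r)$ over those $r\in(0,1)$ with the following property. For each choice of *constant* data there are an equilibrium $d^\star$ and a constant $K$ such that $\|d(t)-d^\star\|\le Kr^t\|d(0)-d^\star\|$ for all $d(0)$ and $t$.
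- $T_{\rm v}$ is the same infimum over those $r$ for which a single $K$ gives
$$\|d(t)-d'(t)\|\le Kr^t\|d(0)-d'(0)\| \tag{3}$$
for any two trajectories driven by the same *time-varying* data.

Under (3), some iterate of each constant-data update is a contraction, so $T_{\rm c}\le T_{\rm v}$. The theorem in [1] is stated for constant data. Its proof is a contraction argument that does not depend on the data, and (3) is the property that such an argument yields.

### C. General Linear Controllers

To improve speed, [1] adds proportional–derivative action and low-pass filters. We allow linear compensation of any finite order. In a *linear controller*, each resource of area $i$ receives a price
$$F(q)s_i-H(q)y_i,$$
and its response then passes through a filter $W(q)$. Here $q$ is the forward shift, $F$ and $W$ are proper rational functions, $H$ is strictly proper, and
$$F(1)=H(1)=c_i\in(0,\infty),\qquad W(1)=1 .$$
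Each resource may have its own filters, and $d$ collects their states. The choice $c_i=1/\rho_i$ gives the equilibria of (2) with zero tolerance. The resources still saturate, so the closed loop is nonlinear.

## III. Stability Analysis and Tuning

### A. Closed-Loop Stability

Consider a parent $i$ and a child $j$ whose DER cost has modulus $1/a_j$. On the model (1), the matrix $\mathsf M$ of [1, Theorem IV.1] satisfies $\mathsf M_{ii}\le\rho_i$, $\mathsf M_{jj}\le\rho_j$, $\mathsf M_{ij}\le-2a_j$ and $\mathsf M_{ji}\le0$. The hypothesis $\mathsf M+\mathsf M^{\mathsf T}\succ0$ therefore forces $\rho_i\rho_j>a_j^2$. On a chain with common regularization, this means $\varepsilon_i>1$. Our first result has no such restriction.

**Theorem III.1 (Contraction at Any Regularization).** *Consider (1)–(2) on any tree, with any $\rho_i>0$. Suppose that every area satisfies*
$$\alpha_i(\rho_i+2S_i)\le\min_{j\in\mathsf C(i)}\alpha_j\rho_j, \tag{4}$$
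*where the right side is $1$ at a leaf. Then (3) holds with $r=1-\alpha_1\rho_1$. In particular, for constant data there is a unique equilibrium, and it is globally exponentially stable. If (4) holds with equality in every area, then*
$$T_{\rm v}\le\max_\pi\prod_{i\in\pi}\Big(1+\frac2{\varepsilon_i}\Big), \tag{5}$$
*where $\pi$ ranges over the paths from the head to a leaf.*

When the resources of a child saturate, its multipliers forget their past only at the leak rate $\alpha_j\rho_j$. Condition (4) keeps the parent slower than that rate. It is therefore much stronger than separation from the child's unsaturated response.

### B. Tuning Guidelines

The gains can be set in one pass from the leaves to the head. Area $i$ chooses $\rho_i$ for the accuracy it wants, computes $\alpha_i$ from (4), and reports the single number $\alpha_i\rho_i$ to its parent. The gains remain valid when loads or limits change.

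## IV. Limits on Speed and Accuracy

### A. Interval Limits

Fix a path from the head to a leaf, and label its areas $1,\dots,n$. Put $\beta_i=b_{i+1}$ for $i<n$, and $\beta_n=a_n$. Given steady-state gains $c_i$, define
$$g_i=c_i\beta_i,\qquad \Lambda=\sum_{k=1}^n\prod_{i=k}^ng_i\ \ge\ \prod_{i=1}^ng_i. \tag{6}$$

**Theorem IV.1 (Speed Limit).** *For any tree and any such path, the following hold.*

*(i) Every linear controller satisfies*
$$T_{\rm v}\ge1+\frac\Lambda4,\qquad T_{\rm c}\ge\frac{1+\sqrt{1+\Lambda}}2 .$$

*(ii) For every choice of gains, algorithm (2) satisfies the first bound with $c_i=2/\rho_i$, and the second with $c_i=1/\rho_i$.*

*(iii) If algorithm (2) satisfies (3) merely with $r=1$, then*
$$\sum_{i=1}^n\frac1{\alpha_i\rho_i}\ge\frac18\prod_{i=1}^n\frac{2\beta_i}{\rho_i}.$$

*(iv) On a chain, both bounds in (i) are sharp within a factor of two. For any $c_i>0$, one linear controller has $T_{\rm v}\le1+\Lambda/2$, and another has $T_{\rm c}\le\sqrt{1+\Lambda}$.*

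Every ancestor measures the output of the deepest DER, and every layer amplifies the correction handed down to it. That DER therefore sits in a loop of gain $\Lambda$, which its saturation opens and closes.

The proofs of the $T_{\rm v}$ lower bounds and of (iii) vary only the loads. They use fixed quadratic costs and fixed limits, with each VDER limit equal to the capacity below it. The $T_{\rm c}$ bound uses the requirement that the tuning also serve a DER whose cost is more convex than its stated modulus. Part (iii) shows that the slowness is present in the gains themselves, even when no convergence rate is demanded.

**Corollary IV.2 (Price of Depth).** *Assume the VDER cost rule and $\varepsilon_i=\varepsilon$ in every area. Let $n$ be a leaf at depth $D$, and put $\kappa=a_n/S_1$. Then algorithm (2) satisfies*
$$\frac\kappa4\Big(\frac2\varepsilon\Big)^D\le\inf_{\alpha}T_{\rm v}\le\Big(1+\frac2\varepsilon\Big)^D,\qquad \inf_\alpha T_{\rm c}\ge\frac{\sqrt\kappa}2\,\varepsilon^{-D/2}.$$
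*Every linear controller with $c_i=1/\rho_i$ has $T_{\rm v}\ge\kappa\varepsilon^{-D}/4$ and obeys the same bound on $T_{\rm c}$.*

On a chain $\kappa=1$, so rule (4) with equality is optimal within a factor $4(1+\varepsilon/2)^D$. On a feeder with $m$ identical DERs, $\kappa\ge1/m$.

### B. Apparent-Power Limits

The framework of [1] also admits limits that couple active and reactive power. Let the signals in (1) now lie in $\mathbb R^2$, and let each component have its own multipliers (2).

**Theorem IV.3 (Regularization Is Necessary).** *Consider a chain of $n\ge3$ areas with common regularization $\rho$. Let the DER and every VDER have cost $\|x\|^2/(2a)$ and limit $\|x\|\le1$. If*
$$\varepsilon=\frac\rho a<\frac1{1+2\tan^2(\pi/n)},$$
*then there are constant loads for which, whatever the gains, the closed loop has at least two equilibria, one of them unstable.*

The threshold is $1/7$ for three areas, exceeds $0.89$ for thirteen, and tends to one as $n$ grows. A theorem that covers all convex limits, as the one in [1] does, must therefore keep regularization of the order of the DER gain on these chains.

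## V. Case Studies

### A. Chains

Table I evaluates the bounds for algorithm (2) on a chain with $\varepsilon=1\%$.

**Table I.** Optimal worst-case time constants, in samples.

| Depth | Lower bound on $T_{\rm c}$ | Lower bound on $T_{\rm v}$ | Upper bound on both |
|---|---|---|---|
| 1 | $5$ | $50$ | $201$ |
| 2 | $50$ | $10^4$ | $4.1\times10^4$ |
| 3 | $500$ | $2\times10^6$ | $8.2\times10^6$ |
| 5 | $5\times10^4$ | $8\times10^{10}$ | $3.3\times10^{11}$ |

### B. A Thirteen-Layer Feeder

The largest study in [1] has 13 layers, 2,062 DERs and a sampling period of 100 ms. Take a lossless feeder of these dimensions with identical DERs, the VDER cost rule and $\varepsilon=1\%$. Corollary IV.2 gives $T_{\rm c}\ge1.1\times10^{11}$ samples, which is more than three centuries. This holds for every tuning, and for every linear controller of the same accuracy.

The bound does not contradict the simulations in [1], which concern particular scenarios. It shows that their speed cannot be guaranteed over the class of data covered by the stability theorem.

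## VI. Conclusions

For lossless power tracking with interval limits, the stability guarantee of [1] extends to arbitrarily small regularization. Under the VDER cost rule and varying loads, the best worst-case time constant has exact order $\varepsilon^{-D}$. With apparent-power limits, the extension already fails at three layers.

Two questions remain open. For algorithm (2) with constant data, we have only located the optimal exponent between $D/2$ and $D$. Also, Theorem III.1 does not cover voltage or current constraints. The lower bounds suggest looking to mechanisms outside Section II-C, such as nonlinear anti-windup or reporting each child's tracking error to its parent.

## Appendix

### Proof of Theorem III.1

Let $\delta$ denote the difference between two trajectories with the same data. Put $\gamma_i=\alpha_i\rho_i$, and let $\hat\gamma_i\le1$ be the right side of (4). Since the responses are nondecreasing and Lipschitz,
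$$\delta u_i+\sum_{j\in\mathsf C(i)}[\delta s_j]_+\le S_i[\delta z_i]_+ . \tag{7}$$
Set $v_i=\delta\mu_i/\alpha_i$ and $v_i'=-\delta\lambda_i/\alpha_i$, so that $\delta z_i=\alpha_i(v_i+v_i')$. The map $[\cdot]_+$ is nondecreasing and $1$-Lipschitz. Hence each $v\in\{v_i,v_i'\}$ satisfies, at each step and for some $\theta\in[0,1]$,
$$v^+=\theta\big((1-\gamma_i)v+\delta s_i-\delta y_i\big). \tag{8}$$
Starting from the leaves, define
$$P_i=\max\Big\{v_i,\ v_i',\ \sum_{j\in\mathsf C(i)}P_j\Big\},$$
where an empty sum is zero. Then $P_i\ge0$ and $[\delta z_i]_+\le2\alpha_iP_i$. We claim that
$$P_i^+\le R_i:=(1-\gamma_i)P_i+[\delta s_i]_+-\delta y_i. \tag{9}$$
Assume (9) for the children of $i$, which is vacuous at a leaf. By (1), $\sum_j\delta y_j=\delta y_i-\delta u_i$. Using (7) and then (4),
$$\begin{aligned}\sum_{j\in\mathsf C(i)}P_j^+&\le(1-\hat\gamma_i)\sum_jP_j+\sum_j[\delta s_j]_++\delta u_i-\delta y_i\\ &\le(1-\hat\gamma_i+2\alpha_iS_i)P_i-\delta y_i\ \le\ R_i .\end{aligned}$$
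In particular $R_i\ge0$. Then (8) gives $v^+\le\theta R_i\le R_i$ for both $v_i$ and $v_i'$. This proves (9).

Let $Q_i$ be the quantity $P_i$ with the two trajectories exchanged. Since $\delta s_1=0$,
$$P_1^+\le(1-\gamma_1)P_1-\delta y_1,\qquad Q_1^+\le(1-\gamma_1)Q_1+\delta y_1 .$$
Thus $V=P_1+Q_1$ satisfies $V^+\le(1-\gamma_1)V$.

Let $\mathbf v$ stack all $v_i$ and $v_i'$. The number $P_1$ is at least every entry of $\mathbf v$, and at most the sum of the positive entries. The same holds for $Q_1$ and $-\mathbf v$. Hence $\|\mathbf v\|_\infty\le V\le\|\mathbf v\|_1$, and (3) follows.

Finally, equality in (4) reads $1/\gamma_i=(1+2/\varepsilon_i)/\hat\gamma_i$. Iterating this identity gives (5). ∎

### A Gain-Margin Lemma

The following is a form of Tannenbaum's argument [7].

**Lemma A.1.** *Let $A$ be a real square matrix, $B$ a column and $C$ a row. Suppose that $A-\theta BC$ has spectral radius at most $r>0$ for all $\theta\in[0,1]$. Then $|CB|\le4r$. If $r<1$, then also $|C(I-A)^{-1}B|\le4r/(1-r)^2$.*

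*Proof:* The function $f(\omega)=\omega C(rI-\omega A)^{-1}B$ is holomorphic for $|\omega|<1$, and $f(0)=0$. In that disc,
$$0\ne\det\big(rI-\omega(A-\theta BC)\big)=\det(rI-\omega A)\,\big(1+\theta f(\omega)\big).$$
So $f$ omits $(-\infty,-1]$. The map $k(\omega)=4\omega/(1-\omega)^2$ sends the disc conformally onto the complement of that ray. Schwarz's lemma for $k^{-1}\circ f$ gives $|f'(0)|\le4$ and $|f(\omega)|\le4|\omega|/(1-|\omega|)^2$. It remains to note that $f'(0)=CB/r$ and, if $r<1$, $f(r)=C(I-A)^{-1}B$. ∎

### Proof of Theorem IV.1

*Step 1: The test feeder.* The *path resources* are the VDERs representing areas $2,\dots,n$ and the DER of area $n$. Give the path resource in area $i$ the cost $x^2/(2\beta_i)$ and the interval $[-1,1]$. Give every other resource the interval $\{0\}$, and start its output filter at zero. Set $s_1=0$, and set the loads off the path to zero.

The states associated with the path resources now evolve independently of all others. We perturb only these states, and call the perturbation $\xi$.

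Consider a linear controller, and suppose that the path VDERs are strictly within their limits. Let $v$ be the perturbation of the response of the last DER. Every area on the path sees the same perturbation $\delta y=W_nv$. Moreover, $\delta s_1=0$ and
$$\delta s_{i+1}=\beta_iW_i(F_i\delta s_i-H_i\delta y),\qquad \delta z_n=F_n\delta s_n-H_n\delta y .$$
Since each $H_i$ is strictly proper, these equations have the form
$$\xi^+=A\xi+Bv,\qquad a_n\delta z_n=-C\xi .$$
Evaluating them at $q=1$ shows that $L(q)=C(qI-A)^{-1}B$ satisfies $L(1)=\Lambda$. If the last response has local slope $\theta a_n$, then
$$\xi^+=(A-\theta BC)\xi. \tag{10}$$

*Step 2: Constant data.* Let $r$ be admissible in the definition of $T_{\rm c}$. Take zero loads, and change the last DER cost to $x^2/(2\theta a_n)$, where $\theta\in(0,1]$. The origin is an equilibrium, so it equals $d^\star$, and (10) holds near it.

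Hence $A-\theta BC$ has spectral radius at most $r$. By continuity this also holds at $\theta=0$. With $T=1/(1-r)$, Lemma A.1 gives $\Lambda\le4T(T-1)$. This is the second bound in (i).

*Step 3: Loads realize every saturation pattern.* Return to the costs of Step 1, and fix $\theta_0,\dots,\theta_{t-1}\in\{0,1\}$. Along a reference trajectory we may prescribe $y_1,\dots,y_n$ freely, by taking $w_n=u_n-y_n$ and $w_i=y_{i+1}-y_i$ for $i<n$.

Start from the zero state and prescribe $y_i\equiv0$ for $i<n$. All path VDER prices then stay at zero, and $z_n=-H_ny_n$. The filter $H_n$ is nonzero, so it has a finite relative degree $k\ge1$. By solving a triangular system, choose $y_n$ so that, for $0\le m<t$,
$$z_n(k+m)=\begin{cases}0,&\theta_m=1,\\ 2/a_n,&\theta_m=0.\end{cases}$$
The last DER is strictly within its limits in the first case, and strictly saturated in the second.

Fix the resulting loads, and regard time $k$ as the initial time. Every sufficiently small perturbation obeys (10) with the prescribed pattern for $t$ steps. So (3), for any $r\in(0,1]$, implies
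$$\|(A-\theta_{t-1}BC)\cdots(A-\theta_0BC)\|\le K'r^t, \tag{11}$$
with $K'$ independent of $t$ and of the pattern. The product is affine in each $\theta_m$. By convexity of the norm, (11) therefore holds for all $\theta_m\in[0,1]$.

*Step 4: Sampling the loop.* Fix an integer $M\ge1$, and apply (11) to the $M$-periodic pattern $(\theta,0,\dots,0)$. The product over one period is
$$A^M-\theta(A^{M-1}B)C .$$
Its spectral radius is thus at most $r^M$ for all $\theta\in[0,1]$. Lemma A.1, applied to $(A^M,A^{M-1}B,C)$, bounds the impulse response of $L$:
$$|h_M|\le4r^M,\qquad h_M:=CA^{M-1}B. \tag{12}$$
For $r<1$ we obtain
$$\Lambda=\sum_{M\ge1}h_M\le\frac{4r}{1-r}.$$
This is the first bound in (i).

*Step 5: Part (ii).* Put $\gamma_i=\alpha_i\rho_i\in(0,1)$.

For constant data, use the costs of Step 2. On the path take $\lambda_i=0$ and $\mu_i=\eta$, where $0<\eta<\min_i1/\beta_i$. Choose the loads so that $s_i-y_i=E_i+\rho_i\eta$. These path states are stationary, so they are the path part of $d^\star$. Under small perturbations of the $\mu_i$, each $\lambda_i$ stays at zero, and
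$$\delta z_i^+=(1-\gamma_i)\delta z_i+\alpha_i(\delta s_i-\delta y_i).$$
This is a linear controller with $c_i=1/\rho_i$, and the argument of Step 2 applies.

For varying data, put $\sigma_i=\mu_i+\lambda_i$. As long as both multipliers stay positive, (2) reads
$$z_i^+=(1-\gamma_i)z_i+2\alpha_i(s_i-y_i),\qquad \sigma_i^+=(1-\gamma_i)\sigma_i-2\alpha_iE_i .$$
The first equation is a linear controller with $c_i=2/\rho_i$. Take its reference trajectory from Step 3. Choose the initial $\sigma_i$ so large that $\sigma_i>|z_i|$ throughout the finite horizon. This gives a trajectory of (2) on which all path multipliers are positive. Perturbing the $z_i$ with the $\sigma_i$ fixed yields (11), and Step 4 applies.

*Step 6: Part (iii).* For the controller just used, $g_i=2\beta_i/\rho_i$ and
$$L(q)=\sum_{k=1}^n\prod_{i=k}^n\frac{g_i\gamma_i}{q-1+\gamma_i}.$$
The impulse response of $\gamma_i/(q-1+\gamma_i)$ is the geometric distribution on $\{1,2,\dots\}$ with mean $1/\gamma_i$. Let $X$ be the sum of $n$ independent variables with these distributions, and let $G=\prod_ig_i$.

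Every term of $L$ has a nonnegative impulse response. Keeping only the term $k=1$, and using (12) with $r=1$, gives $G\Pr(X=M)\le h_M\le4$. Therefore
$$\sum_{i=1}^n\frac1{\gamma_i}=\int_0^\infty\Pr(X>x)\,dx\ge\int_0^{G/4}\Big(1-\frac{4x}G\Big)dx=\frac G8 .$$

*Step 7: Part (iv).* Take $W=1$ everywhere. For $i<n$, use the price $z_i(t)=c_i\big(s_i(t)-y_i(t-1)\big)$, so that set-points pass down the chain within one sample.

For $t\ge1$, each $y_i(t-1)$ equals $u_n(t-1)$ plus load terms. By induction on $i$, the quantity $s_i(t)-y_i(t-1)$ is a nonincreasing function of $u_n(t-1)$. It has Lipschitz constant $\ell_i$, where $\ell_1=1$ and $\ell_{i+1}=1+g_i\ell_i$. Note that $g_n\ell_n=\Lambda$. Area $n$ can therefore evaluate
$$z_n(t-1)-c_n\big(s_n(t)-y_n(t-1)\big)=\Phi_t\big(z_n(t-1)\big),$$
where $\Phi_t$ depends only on the data and has all its difference quotients in $[1,1+\Lambda]$.

The update
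$$z_n(t)=z_n(t-1)-\frac2{2+\Lambda}\,\Phi_t\big(z_n(t-1)\big)$$
contracts by the factor $\Lambda/(2+\Lambda)$. The remaining states are the stored measurements. After one step, they are uniformly Lipschitz functions of the previous value of $z_n$. Hence $T_{\rm v}\le1+\Lambda/2$.

For constant data, $\Phi_t=\Phi$ is the derivative of a $1$-strongly convex function and is $(1+\Lambda)$-Lipschitz. The triple momentum method [11] is a fixed two-step linear recursion that uses one gradient value per step. On every such function it converges globally and exponentially, with factor $1-(1+\Lambda)^{-1/2}$. Run it in area $n$, with the price as its query point. This gives $T_{\rm c}\le\sqrt{1+\Lambda}$.

In both designs, $z_n$ is the output of a linear filter with input $e(t)=s_n(t)-y_n(t-1)$. For constant $e$, that filter minimizes $z^2/2-c_nez$. Its steady-state gain is therefore $c_n$, as required. ∎

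### Proof of Corollary IV.2

Under the VDER cost rule, $\beta_i=S_{i+1}$ for $i<n$, and $\beta_n=S_n=a_n$. Hence
$$\prod_{i=1}^n\frac{\beta_i}{\rho_i}=\frac{a_n}{S_1}\prod_{i=1}^n\frac{S_i}{\rho_i}=\kappa\,\varepsilon^{-D}.$$
The lower bounds follow from (6) and Theorem IV.1(i)–(ii). The upper bound is (5). ∎

### Proof of Theorem IV.3

Let $e_i(z)=s_i-y_i$, regarded as a function of all prices. The multipliers in (2) are stationary exactly when, in each component,
$$\mu_i=[e_i-E_i]_+/\rho,\qquad \lambda_i=[-e_i-E_i]_+/\rho .$$
Equilibria therefore correspond to the fixed points of the map $\Theta$ with blocks
$$\Theta_i(z)=\big([e_i(z)-E_i]_+-[-e_i(z)-E_i]_+\big)/\rho .$$
This map is continuous, bounded and independent of the gains.

Put $\vartheta=\pi/n$. By hypothesis we can choose $\sigma\in(0,1)$ with $g:=\sigma a/\rho\ge1+2\tan^2\vartheta$. Set
$$z_i^\circ=\frac1{\sigma a}\big(\cos(\vartheta_0+i\vartheta),\ \sin(\vartheta_0+i\vartheta)\big),$$
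with $\vartheta_0$ chosen so that no component vanishes. Choose the loads so that $e_i(z^\circ)=\rho z_i^\circ+E_i\operatorname{sign}z_i^\circ$ in each component. Then $z^\circ$ is a fixed point, and $\Theta$ is smooth near it.

Each response is the projection of $az_i$ onto the unit disc. Its Jacobian at $z_i^\circ$ is $\sigma a\,\tau_i\tau_i^{\mathsf T}$, where $\tau_i$ is the counterclockwise unit tangent. These tangents satisfy $\tau_i^{\mathsf T}\tau_j=\cos((i-j)\vartheta)$. Hence
$$I-\Theta'(z^\circ)=I-Z+UV^{\mathsf T}.$$
Here $Z$ has the blocks $g\tau_i\tau_i^{\mathsf T}$ in positions $(i+1,i)$ and zeros elsewhere, $U=\operatorname{col}(\tau_n,\dots,\tau_n)$, and $V=\operatorname{col}(0,\dots,0,g\tau_n)$. Since $Z^n=0$, the determinant is
$$\Delta=1+\sum_{k=0}^{n-1}V^{\mathsf T}Z^kU=1+g\sum_{k=0}^{n-1}(g\cos\vartheta)^k\cos k\vartheta .$$
Let $\chi=g\cos\vartheta\,e^{\mathrm i\vartheta}$ and $x=\operatorname{Re}\chi-1=g\cos^2\vartheta-1$. The choice of $g$ gives $x\ge\sin^2\vartheta>0$. Consequently $\chi^n=-R$ for some $R>1$, and
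$$|\chi-1|^2=gx+g\sin^2\vartheta-x<2gx .$$
Summing the geometric series gives
$$\Delta=1+g\operatorname{Re}\frac{\chi^n-1}{\chi-1}=1-\frac{g(R+1)x}{|\chi-1|^2}<0 .$$

Since $\Theta$ is bounded, the map $z\mapsto z-\Theta(z)$ has Brouwer degree $+1$ on a large ball. Its zero $z^\circ$ has index $-1$, so there is another zero.

Near the first equilibrium, the inactive multipliers stay at zero. The prices then obey $z^+=z-\Gamma(z-\Theta(z))$, where $\Gamma$ is the positive diagonal matrix of gains multiplied by $\rho$. The Jacobian $J$ of this update satisfies $\det(I-J)=\Delta\det\Gamma<0$. So $J$ has a real eigenvalue greater than one, and the equilibrium is unstable. ∎

## References

[1] I. Farhat, E. Ekomwenrenren, J. W. Simpson-Porco, E. Farantatos, M. Patel, and A. Haddadi, "A multi-area architecture for real-time feedback-based optimization of distribution grids," arXiv:2401.09694, 2024.

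[2] A. Bernstein and E. Dall'Anese, "Real-time feedback-based optimization of distribution grids: A unified approach," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, pp. 1197–1209, 2019.

[3] F. Klein-Helmkamp et al., "Hierarchical provision of distribution grid flexibility with online feedback optimization," arXiv:2403.10315, 2024.

[4] I. Zettl, F. Klein-Helmkamp, F. Schmidtke, L. Ortmann, and A. Ulbig, "Influence of controller tuning on cascaded flexibility provision with feedback optimization," arXiv:2607.29159, 2026.

[5] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," arXiv:1911.08945, 2019.

[6] E. Dall'Anese, J. W. Simpson-Porco, F. Dörfler, S. Bolognani, and S. Dhople, "Multi-time-scale control of power systems," arXiv:2610.36357, 2026.

[7] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, no. 1, pp. 1–16, 1980.

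[8] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[9] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[10] L. Lessard and P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," in *Proc. ACC*, 2020.

[11] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, pp. 49–54, 2018.
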